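\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\FF{\mathcal{F}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\Pois{\operatorname{Pois}}
\def\Var{\operatorname{Var}}
\def\tv{d_{\mathrm{TV}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{prop*}{Proposition}
\newtheorem*{cor*}{Corollary}

\begin{document}

\title{Two moments suffice for Gaussian projections \\ of arbitrary rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Apply a Gaussian matrix to a collection of unit vectors, most pairs of which are nearly
orthogonal, and count the images that fall in an origin-symmetric Borel set. If the mean and
the variance of the count have the same finite limit, the count is asymptotically Poisson.
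The error bound depends neither on the rank of the matrix nor on the shape of the set.
For the $d$-dimensional discrete cube, we deduce that the shortest image obeys the Poisson
prediction in every norm up to rank $(2+o(1))\,d/\log_2\log d$, and that this threshold is sharp.
\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be unit vectors in $\RR^d$, and let $G$ be an $r\times d$ matrix with
independent standard Gaussian entries. Each projection $Gx_i$ is distributed according to
the standard Gaussian measure $\gamma$ on $\RR^r$. Given a Borel set $W\subset\RR^r$
(the {\em window}) with $0<\gamma(W)<1$, put
\[ N=\#\{i \,:\, Gx_i\in W\}~,\qquad p=\gamma(W)~,\qquad \lambda=\EE N=np~.\]

Benjamini, Schramm and Sodin \cite{BSS} projected the points onto one uniformly random
direction and took a window of diameter $O(1/n)$. They proved a Poisson limit under a
condition on the inner products $\<x_i,x_j\>$, and remarked that the rank may also grow slowly.
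Their hypothesis involves only pairs of points. Their proof, however, needs the joint density of
$k$ projections to be nearly constant on $W^k$ for every $k$, and this fails for large ranks
and for general windows. We show that information on pairs is enough for every rank and every
window.

Let $Z,Z'$ be independent with law $\gamma$, and denote
\[ \rho_{ij}=|\<x_i,x_j\>|~,\qquad
   q(\rho)=\PP\big\{Z\in W,\ \rho Z+\sqrt{1-\rho^2}\,Z'\in W\big\}~.\]
The function $q$ increases on $[0,1]$ from $p^2$ to $p$. Set
\[ \bar\rho=\frac1{n^2}\sum_{i,j}\rho_{ij}~,\qquad
   \Delta=\sum_{i\ne j}\big(q(\rho_{ij})-p^2\big)~.\]
We write $\tv$ for the total variation distance between laws, and $C$ for an absolute constant.

\begin{thm}\label{t:pois}
For all $n,d,r$, all unit vectors $x_i$ and every window $W$,
\[ \tv\big(N,\Pois(\lambda)\big)\le C(1+\lambda)\,(\bar\rho+\Delta)^{1/6}~.\]
If $W=-W$, or if all $\<x_i,x_j\>$ are non-negative, then $\Delta=\Var N-\lambda+\lambda^2/n$.
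In these two cases the conditions
\[ \bar\rho\to0~,\qquad \EE N\to\lambda_0<\infty~,\qquad \Var N\to\lambda_0 \]
therefore imply $N\overset{D}{\longrightarrow}\Pois(\lambda_0)$, however $d$, $r$ and $W$ vary.
\end{thm}

No regularity of $W$ is assumed, and nothing is assumed about the higher moments of $N$.

The next theorem allows the variance to exceed the mean. For a random variable
$\Lambda\ge0$, let $\Pois(\Lambda)$ be the corresponding mixture of Poisson laws. Put
\[ \eps=\sum_{i\ne j}\frac{q(\rho_{ij})}{\log(e/\rho_{ij})}~,\]
where the terms with $\rho_{ij}=0$ vanish.

\begin{thm}\label{t:cox}
For all $n,d,r$, all unit vectors $x_i$ and every window $W$, there is a random variable
$\Lambda\ge0$ with $\EE\Lambda=\lambda$ such that
\[ \tv\big(N,\Pois(\Lambda)\big)\le C(1+\lambda)\,(p+\eps)^{1/12}~.\]
\end{thm}

For instance, suppose that $W=-W$, that $p\to0$, and that $N^2$ is uniformly integrable.
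If the largest $\rho_{ij}$ between two distinct points caught in the window tends to zero in
probability, then $\eps\to0$. Thus near-orthogonality of the caught points forces their number to be
asymptotically mixed Poisson.

The first part of the following corollary is a version of the theorem of \cite{BSS} for Gaussian
projections of any rank; for $r=1$ and fixed $R$, its hypothesis follows from theirs. The second
part extends Berman's theorem \cite{Be} from half-lines to arbitrary rare sets.

\begin{cor*} Let $n\to\infty$.

\noindent{\rm (a)} Let $d,r,R$ and the points depend on $n$, and assume that
\begin{equation}\label{eq:loc}
\sum_{i\ne j}\left[\min\left(\frac{e^{R^2\rho_{ij}}}{(1-\rho_{ij}^2)^{r/2}},\ n\right)-1\right]
=o(n^2)~.
\end{equation}
Fix $k$, and let $W_1,\dots,W_k$ be disjoint Borel subsets of $\{|y|\le R\}$ with
$n\gamma(W_l)\to\lambda_l\in(0,\infty)$. Then the numbers of projections in these sets converge
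in distribution to independent $\Pois(\lambda_l)$ variables.

\noindent{\rm (b)} Let $(X_i)$ be a stationary Gaussian sequence with standard marginals, whose
correlations $c_k=\EE X_0X_k$ satisfy $c_k\log k\to0$. For any Borel sets $W_n\subset\RR$ with
$n\gamma(W_n)\to\lambda_0\in(0,\infty)$,
\[ \#\{1\le i\le n \,:\, X_i\in W_n\}\overset{D}{\longrightarrow}\Pois(\lambda_0)~.\]
\end{cor*}

The example in \cite{BSS} is the discrete cube, and for it we can say how fast the rank may grow.
Let $n=2^{d-1}$, and let the $x_i$ consist of one point from each antipodal pair in
$\{\pm1/\sqrt d\}^d$. Given a norm on $\RR^r$, put
\[ D=\min_i\|Gx_i\|~,\qquad T=n\,\gamma\{y \,:\, \|y\|\le D\}~.\]
Thus $\sqrt d\,D$ is the smallest norm of a signed sum of the columns of $G$. If the $Gx_i$ were
independent, $T$ would converge to the standard exponential law.

\begin{thm}\label{t:cube}
Let $d\to\infty$, $1\le r\le d$, and $\kappa=(r/d)\,4^{d/r}$.

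\noindent{\rm (a)} If $\kappa/\log d\to\infty$, then $T$ converges in distribution to the standard
exponential law, for every choice of norms.

\noindent{\rm (b)} If $\kappa/\log d\to0$, then $T\to\infty$ in probability for the Euclidean norm.

\noindent{\rm (c)} For the maximum norm, the conclusion of {\rm (a)} holds whenever $r=o(d)$.
\end{thm}

For fixed $\delta>0$, case (a) covers $r\le(2-\delta)d/\log_2\log d$, and case (b) covers
$(2+\delta)d/\log_2\log d\le r\le d$.

\section{Proof of Theorems \ref{t:pois} and \ref{t:cox}}

Both theorems follow from one estimate, which holds for general Gaussian vectors.
Let $(X_1(t),\dots,X_n(t))$, $0\le t\le1$, be a centred Brownian motion, possibly degenerate,
in which each $X_i$ is a standard Brownian motion in $\RR^r$. Let $(\FF_t)$ be its usual filtration,
and let $\rho_{ij}$ be the operator norm of $\EE X_i(1)X_j(1)^{T}$. Take windows
$W_1,\dots,W_n$ with corresponding functions $q_1,\dots,q_n$, and put
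\[ N=\#\{i \,:\, X_i(1)\in W_i\}~,\qquad \lambda=\EE N~.\]
The setting of the introduction is the case $W_i=W$, $X_i(t)=G(t)x_i$, where the entries of $G(t)$
are independent Brownian motions.

\begin{prop*}
Let $0\le s<1$, $\Lambda=\EE[N\,|\,\FF_s]$, and
\[ b_1=\sum_i q_i(s)+\sum_{i\ne j}\rho_{ij}\,q_i(\rho_{ij})~,\qquad
   b_2=\sum_{i\ne j}\big(q_i(\rho_{ij})-q_i(s\rho_{ij})\big)~.\]
Then
\[ \EE\,\tv\big(\mathrm{Law}(N\,|\,\FF_s),\,\Pois(\Lambda)\big)
   \le\big(4+\sqrt{\lambda+2}\big)\,b_1^{1/6}+\sqrt{2b_2}~,\]
where $\Pois(\Lambda)$ is also taken conditionally on $\FF_s$.
\end{prop*}

We shall call $i$ a {\em candidate} once the conditional probability of $X_i(1)\in W_i$ reaches
a small level $\eta$. The plan is to show that there are about $\Lambda/\eta$ candidates, and that they
end up in their windows almost independently, each with probability $\eta$.

For a square-integrable functional $F$ of a Brownian path in $\RR^r$, with Wiener chaos expansion
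$F=\sum_{k\ge0}F_k$, define the seminorm
\[ \|F\|_\rho^2=\sum_{k\ge0}\rho^k\,\EE F_k^2~,\qquad 0\le\rho\le1~.\]
The following lemma is standard.

\begin{lemma}\label{l:chaos}
Let $(X,X')$ be a Brownian motion whose two components are standard Brownian motions in $\RR^r$,
and let $A=\EE X(1)X'(1)^T$ have operator norm at most $\rho\le 1$. Then
\[ |\EE\,F(X)H(X')|\le\|F\|_\rho\|H\|_\rho~.\]
If $A=\rho\,\mathrm{Id}$, then $\EE\,F(X)F(X')=\|F\|_\rho^2$.
\end{lemma}

\begin{proof}
Write $F_k$ and $H_k$ as iterated It\^o integrals of kernels $f_k$ and $h_k$ with values in
$(\RR^r)^{\otimes k}$. By the It\^o isometry, integrals of different orders are uncorrelated, and
$\EE F_k(X)H_k(X')=\int\<f_k,A^{\otimes k}h_k\>$. This gives the identity, and the Cauchy--Schwarz
inequality gives the bound.
\end{proof}

Taking $F=\1_W(X(1))$, we obtain
\begin{equation}\label{eq:series}
q(\rho)=\sum_{k\ge0}w_k\rho^k~,\qquad w_k\ge0~,\quad w_0=p^2~,\quad \sum_k w_k=p~.
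\end{equation}

\vspace{2mm}\noindent{\bf Step 1:} Fix $0<\eta<1$. We begin with one path $X$ and one window $W$. Put
\[ I=\1_W(X(1))~,\qquad M(t)=\EE[I\,|\,\FF_t]~.\]
This is a continuous martingale on $[0,1]$. For $t<1$ it equals $u(t,X(t))$, where $u$ is smooth,
and $dM=\<\nabla u,dX\>$. Define
\[ \tau=\inf\{t\in[s,1] \,:\, M(t)\ge\eta\}~,\quad S=M(\tau\wedge1)~,\quad
   B(t)=M(t)-M(t\wedge\tau)~,\]
with $\inf\varnothing=\infty$. All of these are functionals of the path $X$. We have
$I=S+B(1)$. Moreover, $S\ge\eta$ when $\tau\le1$, and $S=I=0$ when $\tau=\infty$.
Square brackets will denote quadratic covariation.

\begin{lemma}\label{l:stop} Let $0\le\rho\le1$.

\noindent{\rm (i)} $\|S\|_\rho^2\le4q(\rho)$.

\noindent{\rm (ii)} Let $(X,X')$ be as in Lemma~\ref{l:chaos}, and let primes refer to the path $X'$
and a second window $W'$. Then
\[ \EE\int_0^1|d[B,B']|\le\frac{\rho\,(q(\rho)+q'(\rho))}{2\eta^2}~.\]

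\noindent{\rm (iii)} $\|S-M(s)\|_\rho^2\le2\big(q(\rho)-q(s\rho)\big)+2\rho\,q(\rho)/\eta^2$.
\end{lemma}

\begin{proof}
(i) Take $A=\rho\,\mathrm{Id}$ and $W'=W$. The variable $S\1_{\{\tau\le\tau'\le1\}}$ is
$\FF_{\tau'\wedge1}$-measurable, and $S'=\EE[I'\,|\,\FF_{\tau'\wedge1}]$. By symmetry and
Lemma~\ref{l:chaos},
\[\begin{split}
\|S\|_\rho^2=\EE SS'&\le2\,\EE\,SS'\1_{\{\tau\le\tau'\le1\}}
   =2\,\EE\,SI'\1_{\{\tau\le\tau'\le1\}}\\
   &\le2\,\EE SI'\le2\|S\|_\rho\sqrt{q(\rho)}~.
\end{split}\]

(ii) Let $\sigma=\tau\vee\tau'$. Then $d[B,B']=\1_{\{t>\sigma\}}\,d[M,M']$, and
\[ |d[M,M']|=|\<\nabla u,A\nabla u'\>|\,dt\le\frac\rho2\,\big(d[M,M]+d[M',M']\big)~.\]
On $\{\sigma\le1\}$, the conditional expectation given $\FF_\sigma$ of the quadratic variation of $M$
on $[\sigma,1]$ is $M(\sigma)(1-M(\sigma))\le1/4$. The same holds for $M'$. Hence
\[ \EE\int_0^1|d[B,B']|\le\frac\rho4\,\PP\{\sigma\le1\}\le\frac{\rho}{4\eta^2}\,\EE SS'
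   \le\frac{\rho}{\eta^2}\sqrt{q(\rho)q'(\rho)}~,\]
where the last inequality uses Lemma~\ref{l:chaos} and (i).

(iii) Again take $A=\rho\,\mathrm{Id}$ and $W'=W$. By (ii),
\[ \|B(1)\|_\rho^2=\EE\,[B,B'](1)\le\rho\,q(\rho)/\eta^2~.\]
If the two paths are continued independently after time $s$, their endpoints have correlation
$s\rho$. Thus $\EE M(s)M'(s)=q(s\rho)$, and by the martingale property
\[ \|I-M(s)\|_\rho^2=\EE II'-\EE M(s)M'(s)=q(\rho)-q(s\rho)~.\]
Now apply the triangle inequality to $S-M(s)=(I-M(s))-B(1)$.
\end{proof}

\vspace{2mm}\noindent{\bf Step 2:} Next we count the candidates. Define $M_i,\tau_i,S_i,B_i$ from
$X_i$ and $W_i$ as above, so that $\Lambda=\sum_iM_i(s)$. The index $i$ is a candidate if $\tau_i\le1$.
Let $K$ be the number of candidates.

If $M_i(s)\ge\eta$, then $S_i=M_i(s)$. Otherwise $S_i$ takes values in $\{0,\eta\}$, with conditional
mean $M_i(s)$. Hence $\EE(S_i-M_i(s))^2\le\eta\,\EE M_i(s)$. Bounding the off-diagonal terms by
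Lemma~\ref{l:chaos} and Lemma~\ref{l:stop}(iii), we get
\begin{equation}\label{eq:var}
\EE\Big(\sum_iS_i-\Lambda\Big)^2\le\eta\lambda+\sum_{i\ne j}\|S_i-M_i(s)\|_{\rho_{ij}}^2
\le\eta\lambda+2b_2+\frac{2b_1}{\eta^2}~.
\end{equation}
Let $\Omega=\{\max_iM_i(s)<\eta\}\in\FF_s$. On this event $\sum_iS_i=\eta K$. Put
\[ V=\sum_{i\ne j}\int_0^1|d[B_i,B_j]|~.\]
Since $\EE M_i(s)^2=q_i(s)$, Markov's inequality and Lemma~\ref{l:stop}(ii) give
\begin{equation}\label{eq:bad}
\PP(\Omega^c)+\EE V\le b_1/\eta^2~.
\end{equation}

\vspace{2mm}\noindent{\bf Step 3:} Now we follow the candidates up to time $1$. We work on $\Omega$,
and write $\EE_s$, $\PP_s$ for conditioning on $\FF_s$.

Order the candidates by the times $\tau_i$, breaking ties by index. The event $E_{ik}$ that $i$ is the
$k$-th candidate is determined at time $\tau_i$. Therefore
\[ Y_k(t)=\eta+\sum_i\1_{E_{ik}}B_i(t)~,\qquad s\le t\le 1~,\quad 1\le k\le n~,\]
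are continuous martingales. The process $Y_k$ stays at $\eta$ until the $k$-th candidate $i$ appears,
and then coincides with $M_i$. In particular it takes values in $[0,1]$, and
\[ \sum_{k\ne l}\int_s^1|d[Y_k,Y_l]|\le V~.\]

Given $\FF_1$, let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with means $Y_k(1)$.
For $k\le K$, $\xi_k$ indicates whether the $k$-th candidate ends in its window. No other index can do so,
and hence $N=\xi_1+\dots+\xi_K$. We compare this with
\[ N'=\xi_1+\dots+\xi_m~,\qquad m=\lfloor\Lambda/\eta\rfloor\le n~.\]
Since $\EE_sY_k(1)=\eta$, and $Y_k(1)=\eta$ on $\{k>K\}$, we have
\[ \EE_s\,\xi_k\1_{\{k>K\}}=\eta\,\PP_s\{k>K\}~,\qquad
   \EE_s\,\xi_k\1_{\{k\le K\}}=\eta\,\PP_s\{k\le K\}~.\]
Sum the first identity over $k\le m$ and the second over $k>m$. This yields
\begin{equation}\label{eq:NN}
\EE_s|N-N'|=\eta\,\EE_s|K-m|\le\eta+\EE_s\Big|\sum_iS_i-\Lambda\Big|~.
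\end{equation}

Let $J$ be a set of integers. Let $h(y_1,\dots,y_m)$ be the probability that a sum of independent Bernoulli
variables with means $y_k$ lies in $J$. The polynomial $h$ is affine in each variable and takes values
in $[0,1]$ on $[0,1]^m$. Thus $\partial_k^2h=0$ and $|\partial_k\partial_lh|\le2$ there. By It\^o's formula,
\[ \big|\PP_s\{N'\in J\}-h(\eta,\dots,\eta)\big|=\big|\EE_sh(Y(1))-h(Y(s))\big|\le\EE_sV~.\]
So the conditional law of $N'$ is within $\EE_sV$ of the binomial law $\mathrm{Bin}(m,\eta)$. The latter is within $\eta$
of $\Pois(m\eta)$ (see \cite[Chapter~1]{BHJ}), which in turn is within $\eta$ of $\Pois(\Lambda)$.

On $\Omega^c$ we bound the distance by $1$. Combining these bounds with (\ref{eq:var}), (\ref{eq:bad})
and (\ref{eq:NN}), we arrive at
\[ \EE\,\tv\big(\mathrm{Law}(N\,|\,\FF_s),\Pois(\Lambda)\big)
   \le3\eta+\frac{b_1}{\eta^2}+\Big(\eta\lambda+2b_2+\frac{2b_1}{\eta^2}\Big)^{1/2}~.\]
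If $b_1<1$, take $\eta=b_1^{1/3}$. If $b_1\ge1$, there is nothing to prove. This proves the Proposition.

\vspace{2mm}\noindent{\bf Step 4:} It remains to choose $s$. For Theorem~\ref{t:pois}, take $s=0$. Then
$\Lambda=\lambda$, $b_2=\Delta$, and
\[ b_1\le np^2+\Delta+p^2\sum_{i\ne j}\rho_{ij}=\Delta+\lambda^2\bar\rho~.\]
The stated bound follows, since we may assume $\Delta\le1$. If $W=-W$, or if $\<x_i,x_j\>\ge0$, then
$q(\rho_{ij})$ is the probability that both $Gx_i$ and $Gx_j$ lie in $W$. In these cases
$\Var N=np(1-p)+\Delta$, as claimed.

For Theorem~\ref{t:cox}, put $\delta=p+\eps$; we may assume $\delta\le1/e$. Let
\[ L=\log(1/p)~,\qquad \omega=\log(1/\delta)\in[1,L]~,\qquad s=1-\omega/L~.\]
Nelson's hypercontractive inequality \cite{Ne}, applied to $\1_W$, states that
\begin{equation}\label{eq:hyp}
q(\rho)\le p^{2/(1+\rho)}~,\qquad 0\le\rho\le1~.
\end{equation}
Thus $nq(s)\le\lambda p^{(1-s)/2}=\lambda\sqrt\delta$. As $\rho\log(e/\rho)\le1$, we obtain
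$b_1\le(1+\lambda)\sqrt\delta$.

For $0<\rho\le1/e$, split the series (\ref{eq:series}) at
\[ k_0=\frac{2L}{\log(1/\rho)}\le\frac{4L}{\log(e/\rho)}~.\]
Using $1-s^k\le k(1-s)$ for $k\le k_0$, we get
\[ q(\rho)-q(s\rho)\le k_0(1-s)\,q(\rho)+p\,\rho^{k_0}\le\frac{4\omega\,q(\rho)}{\log(e/\rho)}+p^3~.\]
The final bound holds trivially for $\rho=0$ and for $\rho>1/e$. Hence
$b_2\le4\omega\eps+\lambda^2p\le(4+\lambda^2)\sqrt\delta$. Theorem~\ref{t:cox} now follows from the Proposition
by averaging over $\FF_s$. \qed

\section{Proof of Corollary and Theorem \ref{t:cube}}

\begin{proof}[Proof of Corollary]
(a) The joint density of two $\rho$-correlated standard Gaussian vectors, with respect to
$\gamma\otimes\gamma$, is
\[ (1-\rho^2)^{-r/2}\exp\left(\frac{2\rho\<y,z\>-\rho^2(|y|^2+|z|^2)}{2(1-\rho^2)}\right)~.\]
For $|y|,|z|\le R$ this is at most $(1-\rho^2)^{-r/2}e^{R^2\rho}$. Also $q\le p$. Therefore (\ref{eq:loc}) gives
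$\Delta\to0$ for any window in the ball whose measure is of order $1/n$. Each term of (\ref{eq:loc}) is at
least $\rho_{ij}^2/2$, so $\bar\rho\to0$ as well. By Theorem~\ref{t:pois}, the count in any such window is
asymptotically Poisson.

To obtain independence, map $W_l$ measurably to $(l-1,l]$ so that the normalised restriction of $\gamma$ becomes
Lebesgue measure. The images of the projections form a point process on $(0,k]$. For every finite union of
intervals, its mean count and its probability of having no points converge to those of the Poisson process
with intensity $\lambda_l$ on $(l-1,l]$. By Kallenberg's criterion \cite[Theorem~A.1]{LLR}, these two
properties imply convergence to that process.

(b) Write $X_i=Gx_i$ with $r=1$ and $\<x_i,x_j\>=c_{|i-j|}$. Then $\bar\rho\to0$, and by (\ref{eq:hyp})
\[ \Delta\le2n\sum_{k=1}^{n}\big(p^{2/(1+|c_k|)}-p^2\big)~.\]
Stationarity and $c_k\to0$ imply $c_*=\sup_{k\ge1}|c_k|<1$. Fix $0<\beta<(1-c_*)/(1+c_*)$. The terms with
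$k\le n^\beta$ contribute $O(n^{1+\beta-2/(1+c_*)})=o(1)$. For $k>n^\beta$ we have $|c_k|\log n\to0$
uniformly, so the summands are uniformly $o(p^2)$. Hence $\Delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cube}]
Fix $\lambda>0$, and let $W$ be the centred closed ball of the given norm with measure
$p=\lambda/n=2\lambda2^{-d}$. Then $\{T>\lambda\}=\{N=0\}$. Below, $c>0$ and the implied constants may depend on
$\lambda$.

\vspace{1mm}\noindent{\em Parts (a) and (c).} In both cases $r=o(d)$. Since $\bar\rho\le d^{-1/2}$, it suffices to
prove $\Delta\to0$. With $Q(t)=q(1-2t)/p$,
\begin{equation}\label{eq:sum}
\Delta\le\lambda\sum_{1\le k\le d/2}\binom dk\big(Q(k/d)-p\big)~.
\end{equation}
Write $t=k/d$, $\rho=1-2t$ and $\sigma=\sqrt{1-\rho^2}\ge\sqrt t$. By Anderson's inequality \cite{An},
translating a symmetric convex set does not increase its Gaussian measure. Hence
\begin{equation}\label{eq:and}
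Q(t)\le\gamma(W/\sigma)\le p\,\sigma^{-r}\le p\,t^{-r/2}~.
\end{equation}
Put $t_0=e^2p^{2/r}\asymp4^{-d/r}$ and $t_1=2^{-d/r}$. For large $d$ we have $t_0<t_1<1/10$. We split
(\ref{eq:sum}) into four ranges.

If $t\ge1/10$, then $\sigma^{-r}\le e^{r\rho^2}$. Let $\varrho$ be the average of $d$ independent random signs.
This range contributes at most
\[ 2\lambda^2\big(\EE e^{r\varrho^2}-1\big)\le2\lambda^2\big((1-2r/d)^{-1/2}-1\big)=o(1)~.\]

If $t_1\le t<1/10$, then $Q(t)\le2\lambda2^{-d/2}$, while $\sum_{k\le d/10}\binom dk\le2^{0.47d}$. This range
also contributes $o(1)$.

The other two ranges are empty unless $t_1>1/d$, so we may assume $r>d/\log_2d$. If $t_0\le t<t_1$, then
$Q(t)\le e^{-r}$, while
\[ \sum_{k\le t_1d}\binom dk\le(e/t_1)^{t_1d}=e^{o(r)}~.\]
Again the contribution is $o(1)$.

Finally, let $t<t_0$. Write $1-2t=(1-2t_0)^\theta$, where $t/(2t_0)\le\theta\le1$. By (\ref{eq:series}), Jensen's
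inequality and (\ref{eq:and}),
\[ Q(t)\le Q(t_0)^\theta\le e^{-rt/(2t_0)}\le e^{-c\kappa k}~.\]
Since $\binom dk\le d^k$, this range contributes $o(1)$ when $\kappa/\log d\to\infty$. This proves (a).

For (c) we need a better bound in the last range. Here $W=[-h,h]^r$ with $h\asymp\sqrt{t_0}\to0$. Let $z,z'$ be
independent standard Gaussian numbers. If $h-\min(\sigma,h)\le z\le h$ and $z'>2$, then
$\rho z+\sigma z'>h$, because $1-\rho\le\sigma$. Given $|z|\le h$, this event has probability at least
$c\sqrt{t/t_0}$. As $r/(d\sqrt{t_0})\to\infty$, for large $d$ we get
\[ Q(t)\le\exp\big(-cr\sqrt{t/t_0}\big)\le\exp\big(-3d\sqrt t\big)~.\]
On the other hand, $\binom dk\le(e/t)^{td}\le\exp(2d\sqrt t)$. The contribution is therefore at most
$\lambda\sum_{k\ge1}e^{-\sqrt{kd}}=o(1)$.

\vspace{1mm}\noindent{\em Part (b).} Now $2^{d/r}\le\kappa=o(\log d)$, so $r/\log d\to\infty$. Let
$g_1,\dots,g_d$ be the columns of $G$, and let $y=\sum_jg_j/\sqrt d$. By the symmetry of the cube,
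\[ \PP\{N\ge1\}=\lambda\,\EE\big[N^{-1}\,\big|\,y\in W\big]~.\]
It is thus enough to show that $N\to\infty$ in probability, conditionally on $y\in W$.

The radius of $W$ is at most $2\sqrt r$. The Chernoff bound $\gamma\{|y|\le v\sqrt r\}\le(v\sqrt e)^r$ shows that
\[ |y|\ge\tfrac12\sqrt r\,2^{-d/r} \]
with conditional probability $1-o(1)$. Given $y$, the columns can be represented as
$g_j=y/\sqrt d+z_j-\bar z$, where the $z_j$ are independent with law $\gamma$ and $\bar z$ is their average. In
particular, $\max_j|g_j|^2\le4r$ with probability $1-o(1)$.

Flipping the $j$-th sign replaces $y$ by $y-2g_j/\sqrt d$. This does not increase the norm if
$\<y,g_j\>\ge|g_j|^2/\sqrt d$. On the two events above, it suffices that
\[ \<y/|y|,\,z_j-\bar z\>\ge8\sqrt\kappa~.\]
The $d$ variables $\<y/|y|,z_j\>$ are independent standard Gaussians, their average tends to zero, and
$8\sqrt\kappa=o(\sqrt{\log d})$. So the number of such $j$ tends to infinity in probability. Each of them gives a
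different $x_i$ with $Gx_i\in W$.
\end{proof}

\section{Some remarks}

\newcounter{remnr}
\def\rem{\addtocounter{remnr}{1}\vspace{2mm}\noindent{\bf \arabic{remnr}.} }

\rem The phrase ``two moments suffice'' is due to Arratia, Goldstein and Gordon \cite{AGG}. Their bound reduces to two
moments when the events are locally dependent; otherwise it has a further term that measures long-range dependence.
Bounds in terms of the mean and variance are also known under monotonicity assumptions \cite{BHJ}, and Holst and
Janson \cite{HJ} used monotone couplings to treat Gaussian exceedances. Our events need not be locally dependent or monotone.

In rank one and for short intervals, Poisson limits are known in many spin systems under the name of the local REM
conjecture. The proofs in \cite{BCMN,BK}, like the one in \cite{BSS}, estimate correlations of all orders.

\rem The martingale $M(t)$ was used by Eldan \cite{El} to study Gaussian noise stability. The passage from small
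covariations to approximate independence in Step~3 is in the spirit of Knight's theorem \cite{Kn} and of Berman's
comparison inequality \cite{Be}. A thinning of nearly orthogonal solutions also appears in the work of Sah and
Sawhney \cite{SS}, where the window is a product set. Here the stopping times and Lemma~\ref{l:stop} take the place of the
product structure.

\rem For fixed $r$, the limit law of $D$ is due to Costello \cite{Co}. For the maximum norm, with $r\to\infty$ and $r=o(d)$, Turner, Meka and
Rigollet \cite{TMR} found the first-order asymptotics $D\sim\sqrt{\pi/2}\;2^{-d/r}$. Theorem~\ref{t:cube}(c) gives the
fluctuations throughout that range. When $r$ is proportional to $d$, the problem becomes the symmetric perceptron. There a
log-normal factor appears \cite{ALS}, and the law of the satisfiability threshold was found in \cite{SS}.

\rem The term $\bar\rho$ cannot be removed from Theorem~\ref{t:pois}. Take $r=1$, $x_j=(\cos j\delta,\sin j\delta)$, and
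\[ W=\big\{y \,:\, \operatorname{dist}(\delta^{-3/2}y,\mathbb Z)\le\lambda/(2n)\big\}~.\]
As $\delta\to0$ with $n$ fixed, the events $\{Gx_j\in W\}$ converge jointly to the events
$\{\operatorname{dist}(\alpha+j\beta,\mathbb Z)\le\lambda/(2n)\}$, where $\alpha,\beta$ are independent and uniform modulo one.
These are pairwise independent, so $\Delta\to0$. Yet as $n\to\infty$ their number has a non-Poisson limit, described by a
random planar lattice; see Marklof \cite{Ma}.

\rem The mixture in Theorem~\ref{t:cox} is necessary. Let $\<x_i,x_j\>=1/\log n$ for all $i\ne j$, and let $W$ be a
half-line of measure $1/n$. Then $\eps=O(1/\log\log n)$ by (\ref{eq:hyp}), while the limit of $N$ is Poisson with a
log-normal mean. The same effect shows that the condition $c_k=o(1/\log k)$ in the Corollary cannot be weakened to
$c_k=O(1/\log k)$; see Mittal and Ylvisaker \cite{MY}.

\rem For $r\le d$ the rows of $G$ span a uniformly random subspace, but they are not orthonormal, and our results
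concern the Gaussian model only. Is there an analogue of Theorem~\ref{t:pois} for a random rotation of the points and an
arbitrary subset of the sphere? We also do not know whether the last assertion of Theorem~\ref{t:pois} holds when $W$ is not
symmetric and the inner products have both signs.

\begin{thebibliography}{99}

\bibitem{ALS} E.~Abbe, S.~Li, A.~Sly,
Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron, Proc.\ FOCS 2021.

\bibitem{An} T.~W.~Anderson,
The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,
Proc.\ Amer.\ Math.\ Soc.\ 6 (1955), 170--176.

\bibitem{AGG} R.~Arratia, L.~Goldstein, L.~Gordon,
Two moments suffice for Poisson approximations: the Chen--Stein method, Ann.\ Probab.\ 17 (1989), 9--25.

\bibitem{BHJ} A.~D.~Barbour, L.~Holst, S.~Janson,
{\em Poisson Approximation}, Oxford University Press, 1992.

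\bibitem{BSS} I.~Benjamini, O.~Schramm, S.~Sodin,
Poisson asymptotics for random projections of points on a high-dimensional sphere, arXiv:0903.0107.

\bibitem{Be} S.~M.~Berman,
Limit theorems for the maximum term in stationary sequences, Ann.\ Math.\ Statist.\ 35 (1964), 502--516.

\bibitem{BCMN} C.~Borgs, J.~Chayes, S.~Mertens, C.~Nair,
Proof of the local REM conjecture for number partitioning I: constant energy scales, arXiv:cond-mat/0501760.

\bibitem{BK} A.~Bovier, I.~Kurkova,
Local energy statistics in disordered systems: a proof of the local REM conjecture,
Comm.\ Math.\ Phys.\ 263 (2006), 513--533.

\bibitem{Co} K.~P.~Costello,
Balancing Gaussian vectors, Israel J.\ Math.\ 172 (2009), 145--156.

\bibitem{El} R.~Eldan,
A two-sided estimate for the Gaussian noise stability deficit, Invent.\ Math.\ 201 (2015), 561--624.

\bibitem{HJ} L.~Holst, S.~Janson,
Poisson approximation using the Stein--Chen method and coupling: number of exceedances of Gaussian random variables,
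Ann.\ Probab.\ 18 (1990), 713--723.

\bibitem{Kn} F.~B.~Knight,
A reduction of continuous square-integrable martingales to Brownian motion,
Lecture Notes in Math.\ 190, Springer, 1971, 19--31.

\bibitem{LLR} M.~R.~Leadbetter, G.~Lindgren, H.~Rootz\'en,
{\em Extremes and Related Properties of Random Sequences and Processes}, Springer, 1983.

\bibitem{Ma} J.~Marklof,
The $n$-point correlations between values of a linear form, Ergodic Theory Dynam.\ Systems 20 (2000), 1127--1172.

\bibitem{MY} Y.~Mittal, D.~Ylvisaker,
Limit distributions for the maxima of stationary Gaussian processes, Stochastic Process.\ Appl.\ 3 (1975), 1--18.

\bibitem{Ne} E.~Nelson,
The free Markoff field, J.\ Funct.\ Anal.\ 12 (1973), 211--227.

\bibitem{SS} A.~Sah, M.~Sawhney,
Distribution of the threshold for the symmetric perceptron, Proc.\ FOCS 2023.

\bibitem{TMR} P.~Turner, R.~Meka, P.~Rigollet,
Balancing Gaussian vectors in high dimension, Proc.\ COLT 2020.

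\end{thebibliography}

\end{document}
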